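# Pan-Private Dissimilarity over Infinite Streams: The Cost of Each Intrusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mechanisms for $w$-event privacy save budget by measuring the mean absolute difference between the current counts and the last release, and skipping the publication when it is small. With $d$ columns and budget $\epsilon$, this *dissimilarity* can be measured with error $O(w/(\epsilon d))$. We ask how accurately it can be measured when an intruder may read the curator's memory while the rows are arriving.

Suppose that at most $q$ timestamps per window are attacked, each by at most $k$ announced intrusions. We consider pure differential privacy, $\epsilon/q$ below an absolute constant, and worst-case streams with sufficiently many rows. For $k\ge2$ we prove that the optimal error is
$$\Theta\left(\frac{w}{\epsilon d}+\frac{q}{\epsilon\sqrt{d^{1/k}-1}}\right),$$
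provided that the second term exceeds an absolute constant. In this range every additional intrusion changes the exponent of $d$, and about $\ln d$ intrusions cancel the benefit of averaging over columns. Outside it we determine the error up to a factor exponential in $k$. For $k=1$ we determine it up to a constant. The optimal mechanism stores each count both as a noisy counter and as a noisy angle that rotates at a random frequency.

## 1. INTRODUCTION

A traffic service that reports the number of cars on every road often finds that little has changed since its last report. A private service can exploit this, because repeating an old report costs no privacy budget. Kellaris et al. [10] built their mechanisms BD and BA for $w$-event privacy on this observation. At timestamp $t$, a sub mechanism estimates
$$dis_t=\frac1d\sum_{j=1}^d|\mathbf c_t[j]-\mathbf o_t[j]|,$$
where $\mathbf c_t$ holds the $d$ current counts and $\mathbf o_t$ is the last release. The counts are published only if the estimate is large. Checking is much cheaper than publishing, since one row changes $dis_t$ by at most $1/d$.

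Section 4.5 of [10] sketches an extension to *pan-privacy*, where an intruder may read the curator's memory. It proposes to initialize $dis_t$ with noise and update it as the rows arrive, so that the error of the check is unaffected. However, a row in column $j$ raises or lowers $dis_t$ depending on whether the partial count is above or below $\mathbf o_t[j]$. A pan-private curator cannot store this information.

**The question.** How accurately can a curator that never holds the raw counts tell how far they are from its last release? In particular, how does the answer depend on the number of intrusions?

**Contributions.** Let at most $q$ timestamps per window be attacked, each at most $k$ times, with every intrusion announced. For sufficiently small $\epsilon/q$ and sufficiently many rows, we show that the optimal worst-case error is of the order of $w/(\epsilon d)$ plus the following term.

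| Intrusions per attacked timestamp | Additional error |
|---|---|
| $k=1$ | $(q/\epsilon)\,d^{-1/2}\ln\min\{d,q/\epsilon\}$ |
| $2\le k\le\ln d$ | $(q/\epsilon)\,d^{-1/(2k)}$ |
| $k\ge\max\{2,\ln d\}$ | $(q/\epsilon)\sqrt{k/\ln d}$ |

The last two rows are tight, with constants independent of $k$, when their value exceeds an absolute constant. Below that value the integrality of the counts helps, and our bounds are tight for each fixed $k$.

The upper bounds come from one mechanism, *Phase Counting* (PC), which keeps three numbers per column. The lower bounds hold for all mechanisms, including those that allocate budget adaptively or carry secret state between timestamps. For fixed $k$ and large $d$, the bound $d^{-1/(2k)}$ persists in the same range even if the curator only has to compare $dis_t$ with a threshold up to a constant factor. In contrast, a factor-two estimate of the root mean square difference keeps an additive error proportional to $d^{-1/2}$ for every $k$. Hence the choice of dissimilarity measure matters under intrusions.

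Our results concern the dissimilarity check. We do not analyze the publication step that follows it.

## 2. BACKGROUND

Section 2.1 recalls $w$-event privacy. Section 2.2 reviews pan-privacy and the origins of our techniques.

### 2.1 Differential Privacy on Streams

Two distributions have *privacy loss* at most $\epsilon$ if the probabilities they give to any event are within a factor $e^\epsilon$. Losses add up under composition, and shifting Laplace noise $Lap(b)$ by $\Delta$ incurs loss $|\Delta|/b$ [7].

DEFINITION 1. [10] *Two streams of databases are **$w$-neighboring** if they agree outside some $w$ consecutive timestamps, and at each of these differ by at most the addition or removal of one row. A mechanism is **$w$-event private** with budget $\epsilon$ if its outputs on $w$-neighboring streams, up to any time, have privacy loss at most $\epsilon$.*

Schäler et al. [16] compare mechanisms for this definition. Dissimilarity checks also drive its local [15] and personalized [6] variants.

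### 2.2 Pan-Privacy

Dwork et al. [8] introduced pan-privacy. Their density estimator survives announced intrusions by adding fresh noise after each, at an accuracy cost exponential in their number. They also use noisy counters modulo an integer. PC borrows both ideas.

For one intrusion and constant $\epsilon$, counting distinct elements in a domain of size $d$ requires error of order $\sqrt d$ [13, 3]. McGregor et al. [12] prove a similar bound for two-party Hamming distance. It already implies that error $O(w/(\epsilon d))$ is unattainable under one intrusion when $d$ is large enough. Ghazi et al. [9] estimate symmetric statistics of a histogram by removing the bias of noisy counters. At the other extreme, privacy against arbitrarily many intrusions amounts to sequentially interactive local privacy [2]. We know of no earlier tight bounds for the $L_1$ distance between these extremes.

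Lepski et al. [11] and Cai and Low [4] estimate $L_1$ norms under Gaussian noise, using approximation of $|z|$ for upper bounds and moment matching for lower bounds. Our rate for $k\ge\ln d$ agrees with that of [4] at noise level $q\sqrt k/\epsilon$. In our problem the mechanism chooses the noise, which may be data dependent and correlated across columns.

We handle such noise by summation by parts, as in score attacks [5], and by averaging scores over independent summands, as in Stam's inequality [17]. The additional step is to match one more moment than summation by parts requires, which makes the columns' contributions orthogonal. Sampling frequencies follows the random features of [14].

## 3. PROBLEM DEFINITION

**Setting and privacy goal.** Every timestamp consists of $n$ *slots*. A slot is either empty or carries a row with a 1 in one of $d\ge2$ columns. Rows arrive in arbitrary order, and adding a row means filling an empty slot. A public *reference* $\mathbf o_t\in\mathbb R^d$ is given for each timestamp.

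The mechanism keeps a state, which includes any randomness it retains. After each slot, the new state is a randomized function of the old state and the slot. At the end of timestamp $t$ the mechanism outputs an estimate of $dis_t$. As in [10], this estimate is regarded as public.

An *intrusion* occurs immediately after a slot and reveals a *snapshot* of the state. It is *announced*: the mechanism learns of it and may modify its state before the next slot. For $1\le q\le w$ and $k\ge1$, a *$(k,q)$-schedule* has at most $k$ intrusions per timestamp, and attacks at most $q$ of any $w$ consecutive timestamps.

DEFINITION 2. *A mechanism is **$(k,q)$-pan-private** if, for every $(k,q)$-schedule, its outputs and snapshots together satisfy Definition 1. Its **error** is the supremum of the expected absolute error of its estimate, over streams, references, schedules and timestamps.*

We write OPT for the optimal error, and set
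$$\eta=\frac{\epsilon}{4q},\qquad R=\frac{1}{\eta\sqrt{d^{1/k}-1}},\qquad R_0=27000 .$$
Asymptotic notation hides absolute constants unless it has a subscript. We have not optimized any constant.

THEOREM 1. *There is an absolute constant $c>0$ such that the following holds whenever $\eta\le c$ and $n$ is sufficiently large in terms of the other parameters.*

*(i) If $k=1$, then* $\mathrm{OPT}=\Theta\big(\frac{w}{\epsilon d}+\frac{\ln\min\{d,1/\eta\}}{\eta\sqrt d}\big)$.

*(ii) If $k\ge2$ and $R\ge R_0$, then* $\mathrm{OPT}=\Theta\big(\frac{w}{\epsilon d}+R\big)$.

*(iii) If $k\ge2$ and $R<R_0$, then* OPT *is* $\Omega\big(\frac{w}{\epsilon d}+\frac{(R_0\eta)^{-k}}{\sqrt d}\big)$ *and* $O\big(\frac{w}{\epsilon d}+\frac{(10/\eta)^{k}}{\sqrt d}\big)$.

Section 4 proves the upper bounds and Section 5 the lower bounds.

**Benchmark method.** The obvious approach keeps one noisy counter per column. Two snapshots with the same noise would reveal the counts of the rows between them, so it adds fresh noise between intrusions. It then evaluates $dis_t$ on the counters. When $\mathbf c_t=\mathbf o_t$, every column has bias $\Theta(\sqrt k/\eta)$, and averaging over columns does not reduce it.

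## 4. PROPOSED METHOD

Section 4.1 explains the idea, Section 4.2 presents PC and proves its privacy, and Section 4.3 bounds its error. Throughout this section $\eta\le1$, $n$ is arbitrary, and arithmetic is exact.

### 4.1 Main Idea

We estimate the bias of the benchmark and subtract it. The bias in a column is a mixture of cosines $\cos(\omega z)$ of the difference $z$ between count and reference. To estimate one cosine, it suffices to store $\omega$ times the count, modulo $2\pi$. This angle can be updated without knowing the count.

For $\omega\gg\eta$, the noise that protects the angle attenuates the cosine by a factor of order $\eta/\omega$. The corresponding factor for a Laplace counter is $(\eta/\omega)^2$. After $k$ rounds of noise, the average over $d$ columns remains informative as long as $(\eta/\omega)^k$ exceeds $1/\sqrt d$. We discard the higher frequencies, which leaves a bias of order $R$.

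### 4.2 Phase Counting (PC)

**Counter noise.** Let $G$ be integer valued with $\Pr[G=z]\propto e^{-\eta|z|}$, so that $\mathbb EG^2\le2/\eta^2$. Let $N$ be the sum of $k$ independent copies of $G$. The bias $\rho(z)=\mathbb E|z+N|-|z|$ is 2-Lipschitz. For integer $z$, Fejér's identity
$$|z|=\frac1\pi\int_0^\pi\frac{1-\cos\omega z}{1-\cos\omega}\,d\omega$$
and the symmetry of $N$ give
$$\rho(z)=\int_0^\pi\cos(\omega z)\,g(\omega)\,d\omega,\qquad g(\omega)=\frac{1-\mathbb E\cos\omega N}{\pi(1-\cos\omega)} .$$
Since $1-\cos\omega\ge2\omega^2/\pi^2$,
$$0\le g(\omega)\le\frac\pi2\min\Big\{\frac2{\omega^2},\frac k{\eta^2}\Big\}.\tag{1}$$

**Phase noise.** Let $\xi_\omega$ have density proportional to $e^{-(\eta/\omega)|\xi|}$ on the circle $[-\pi,\pi]$. Rotating it by $\omega$ incurs privacy loss at most $\eta$. With $v=\omega/\eta$, integration gives
$$\kappa(\omega):=\mathbb E\cos\xi_\omega=\frac{\coth(\pi/(2v))}{1+v^2},\qquad\text{hence}\qquad\kappa(\omega)^{-2}\le1+10v^2.\tag{2}$$
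The inequality uses $\tanh x\le1$ when $v\le1$, and $\tanh x\le x$ when $v\ge1$.

**Cutoff.** Set
$$F=\min\Big\{\pi,\ \frac{1}{\sqrt{10}\,R}\Big\},\qquad B=\int_0^Fg(\omega)\kappa(\omega)^{-k}\,d\omega,\qquad b=\frac{10w}{\epsilon d}+\frac{2B}{\sqrt d}.$$
We taper the frequencies with $\psi(\omega)=\mathbb E\cos\omega V$, where $V$ is a symmetric integer random variable.

If $F=\pi$, take $V=0$. Otherwise we use Bohman's window. Let $f(\omega)=\cos(\pi\omega/F)$ for $|\omega|\le F/2$, and $f=0$ on the rest of the circle. Let $\Pr[V=z]$ be proportional to the square of the $z$-th Fourier coefficient of $f$. Then $\psi$ is the normalized autocorrelation of $f$, so it vanishes on $[F,\pi]$. Parseval's identity gives $\mathbb EV^2=\|f'\|_2^2/\|f\|_2^2=\pi^2/F^2$.

In both cases
$$\mu(z):=\int_0^F\cos(\omega z)\psi(\omega)g(\omega)\,d\omega=\mathbb E\,\rho(z+V).\tag{3}$$
Thus $\mu$ is 2-Lipschitz. It equals $\rho$ if $F=\pi$, and is within $2\pi/F$ of $\rho$ otherwise.

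**The mechanism.** Column $j$ has a frequency $\omega_j$, a counter $a_j$, and a phase $\phi_j$ modulo $2\pi$. A *refresh* adds an independent copy of $G$ to every $a_j$, and of $\xi_{\omega_j}$ to every $\phi_j$. The noise values are not retained.

> 1. Draw each $\omega_j$ from the density $g\kappa^{-k}/B$ on $(0,F]$. Set $a_j=\phi_j=0$ and refresh.
> 2. **On** a row in column $j$, add $1$ to $a_j$ and $\omega_j$ to $\phi_j$.
> 3. **On** an intrusion, refresh unless $k$ refreshes have been made.
>
> // End of the timestamp
>
> 4. Refresh until exactly $k$ refreshes have been made.
> 5. Round each $\mathbf o_t[j]$ at random to an adjacent integer $\bar o_j$ with mean $\mathbf o_t[j]$.
> 6. Draw each $s_j\in\{-1,1\}$ with mean $\psi(\omega_j)\cos(\phi_j-\omega_j\bar o_j)$.
> 7. **Return** $\frac1d\sum_j\big(|a_j-\bar o_j|-Bs_j\big)+Lap(b)$ and erase the state.

**Figure 1: Pseudocode of PC at timestamp $t$**

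For $k=1$, Line 3 does nothing, so PC also tolerates unannounced intrusions in that case.

Put $z_j=\mathbf c_t[j]-\bar o_j$. The $k$ phase noises are independent and symmetric, so they multiply the expected cosine by $\kappa(\omega_j)^k$. Averaging over $\omega_j$ gives
$$\mathbb E[Bs_j\mid\bar o_j]=\mu(z_j).\tag{4}$$
Line 6 ensures that the phase affects the distribution of the output only through this mean. The next lemma exploits this.

LEMMA 1. *Let $s,s'$ be random signs with $B\,|\mathbb Es-\mathbb Es'|\le\Lambda$. Then $Lap(b)-Bs/d$ and $Lap(b)-Bs'/d$ have privacy loss at most $2\Lambda/(db)$.*

PROOF. Both are mixtures of the same two densities, whose ratio is at most $e^{2B/(db)}$. The mixture weights differ by at most $\Lambda/(2B)$. Since $2B\le db$, the ratio of the mixtures is at most $1+\frac{\Lambda}{2B}(e^{2B/(db)}-1)\le1+\frac{2\Lambda}{db}$. □

THEOREM 2. PC *is $(k,q)$-pan-private.*

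PROOF. Timestamps use independent randomness, so their losses add up. Consider a timestamp at which two neighboring streams differ in one slot, by a row in column $j$.

*Case 1: an intrusion follows the slot within the timestamp.* Let the first such intrusion be the $i$-th of the timestamp. Earlier snapshots have the same distribution under both streams. Since $i\le k$, a refresh took place after the previous snapshot, or at the start if $i=1$. Given the earlier snapshots and the frequencies, the two streams shift this fresh noise differently by $1$ in $a_j$ and by $\omega_j$ in $\phi_j$. The $i$-th snapshot therefore has loss at most $2\eta$. Everything later is computed from it and from slots on which the streams agree.

*Case 2: the timestamp is attacked, but only before the slot.* Fix all randomness except that of Line 6 for column $j$ and the final Laplace noise. The snapshots then coincide. The term $|a_j-\bar o_j|/d$ changes by at most $1/d$, and Lemma 1 applies with $\Lambda=BF$. The loss is at most
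$$\frac{1}{db}+\frac{2BF}{db}\le\frac{\epsilon}{10w}+\frac F{\sqrt d}\le2\eta .$$

*Case 3: the timestamp is not attacked.* Now $\omega_j$ and $\phi_j$ are never revealed. Fix the rounding, the counter noise, and the randomness of the other columns. By (4), Lemma 1 applies with $\Lambda=2$. The loss is at most $5/(db)\le\epsilon/(2w)$.

Over one window the total loss is at most $q\cdot2\eta+w\cdot\epsilon/(2w)=\epsilon$. □

### 4.3 Utility Analysis

LEMMA 2. *For $k\ge2$, $B=O(\min\{R\sqrt d,(10/\eta)^k\})$. For $k=1$, $B=O(\eta^{-1}\ln(2+\min\{d,1/\eta\}))$.*

PROOF. Substitute $u=\sqrt{10}\,\omega/\eta$. By (1) and (2), for every $U\ge\sqrt{10}F/\eta$,
$$B=O\Big(\frac k\eta\int_0^U\frac{(1+u^2)^{k/2}}{1+ku^2/2}\,du\Big).$$
Both $U=\sqrt{d^{1/k}-1}$ and $U=\sqrt{10}\,\pi/\eta$ are admissible.

For $k\ge2$ the integrand is nondecreasing, as its logarithmic derivative shows. Hence $B=O\big((1+U^2)^{k/2}/(\eta U)\big)$. The two choices of $U$ give the two bounds, using $1+10\pi^2<100$ for the second.

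For $k=1$ the integrand is at most $2/\sqrt{1+u^2}$, so the integral is at most $2\ln(1+2U)$. □

THEOREM 3. PC *attains the upper bounds of Theorem 1.*

PROOF. Since $\mathbf c_t[j]$ is an integer, $\mathbb E|z_j|=|\mathbf c_t[j]-\mathbf o_t[j]|$. By (4), the $j$-th summand in Line 7 has conditional mean $|z_j|+\rho(z_j)-\mu(z_j)$. By (3), the bias of the output is zero if $F=\pi$ and $O(R)$ otherwise.

The summands are independent, each with variance $O(k/\eta^2+B^2)$. Therefore the error is
$$O\Big(R\cdot\mathbf 1[F<\pi]+\frac{\sqrt k/\eta+B}{\sqrt d}+\frac w{\epsilon d}\Big).$$
We have $\sqrt k/\eta\le R\sqrt d$, because $k(d^{1/k}-1)\le d$. Also $\sqrt k/\eta\le(10/\eta)^k$. Lemma 2 now gives (i) and (ii).

For (iii) it remains to bound the bias when $F<\pi$. In that case $d^{1/k}<1+10\pi^2/\eta^2$, so $(10/\eta)^k/\sqrt d\ge1$, whereas $R<R_0$. □

## 5. LOWER BOUNDS

Section 5.1 reduces the problem to one about sums of independent vectors. Section 5.2 treats general $k$, Section 5.3 obtains the logarithm for $k=1$, and Section 5.4 treats the skipping decision. We assume that $\eta$ is below a small absolute constant and that $n$ is large enough. The bounds hold even if the mechanism knows the schedule and the references in advance.

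The first term of Theorem 1 follows from a standard argument.

LEMMA 3. *Every $w$-event private mechanism has error $\Omega(w/(\epsilon d))$.*

PROOF. Let $a=\lfloor w/(9\epsilon)\rfloor\ge1$ and let the references be zero. At each of $w$ timestamps, an independent fair bit decides whether column 1 receives $a$ rows or none. Every such stream is at most $a$ neighboring steps from the empty one. Hence the mutual information between the bits and the outputs is at most $\epsilon a\le w/9$ nats.

Error at most $a/(8d)$ would reveal each bit with probability at least $3/4$. By Fano's inequality the information would then be at least $w/8$, a contradiction. □

### 5.1 Intrusions Split the Stream

Call a distribution $P$ on $\mathbb Z^d$ *$\lambda$-smooth* if it is positive and $|\ln P(x+e_j)-\ln P(x)|\le\lambda$ for all $x$ and $j$. We fix $\lambda=41\eta$.

Let $H$ be a large integer. Divide each timestamp into $k+1$ *parts*, each with $2H$ slots reserved for every column. A part *encodes* $x\in\mathbb Z^d$ by filling the first $H+x[j]$ slots of column $j$, where this number is clipped to $[0,2H]$. Changing one coordinate of $x$ by one changes at most one slot.

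Every reference is $(k+1)H$ in all columns. Unless clipping occurs, $\mathbf c_t-\mathbf o_t$ is then the sum of the $k+1$ encoded vectors.

Attack timestamps $1,\dots,q$, intruding after each of their first $k$ parts. For $i\le k$, part $i$ of timestamp $t$ encodes a vector $X_{t,i}$. All entries of these vectors are independent copies of $G$. For now, the last part encodes zero. Let $S_t$ consist of all outputs and snapshots up to the last intrusion of timestamp $t$.

LEMMA 4. *For every $(k,q)$-pan-private mechanism there is a $t\le q$ with the following properties. Given $S_t$, the vectors $X_{t,1},\dots,X_{t,k}$ are independent. With probability at least $0.9$, all their conditional distributions are $\lambda$-smooth.*

PROOF. A snapshot contains the entire state. Hence the likelihood of $S_t$, as a function of the encoded vectors, is a product
$$\prod_{t'\le t}\ \prod_{i\le k}f_{t',i}(x_{t',i}).$$
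Here $f_{t',i}$ is the probability of the observed transition from one snapshot to the next, including any output between them. It is determined by $S_{t'}$. For continuous states we use densities with respect to the average of the finitely many transition kernels, and the statements below hold almost surely. Pure privacy makes all factors positive.

Let $L_t$ be the maximum of $|\ln f_{t,i}(x+e_j)-\ln f_{t,i}(x)|$ over $i,j,x$. For each $t\le q$ choose a part and a pair of vectors attaining it. Give the vector with the larger likelihood to one stream, and the other vector to a second stream. Let the streams agree elsewhere. They are $w$-neighboring, and their likelihood ratio at $S_q$ is $\exp(\sum_tL_t)$. Thus $\sum_{t\le q}L_t\le\epsilon$.

Some $t$ therefore has $\mathbb EL_t\le4\eta$, and $L_t\le40\eta$ with probability at least $0.9$. The prior is a product of $\eta$-smooth distributions, so Bayes' rule gives both claims. □

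Fix this $t$, and write $S=S_t$ and $X_i=X_{t,i}$. Call $S$ *good* if the smoothness conclusion holds.

Now let the last part of timestamp $t$ encode a vector $Y$, generated from the $X_i$ and fresh randomness by some *rule*. This does not affect $S$, and the output at timestamp $t$ is a fixed randomized function of $(S,Y)$. Our rules do not depend on $H$. We take $H$ so large that, except with probability $0.01$, no clipping occurs and $dis_t$ equals
$$D=\tfrac1d\,\|Y+X_1+\dots+X_k\|_1 .$$

Two rules are *close* if, for every good $S$, the conditional distributions of $Y$ are within total variation distance $0.1$. The outputs under close rules are within distance $0.2$.

LEMMA 5. *Suppose that under two close rules the means of $D$ differ by at least $\Gamma$, and its standard deviations are at most $\Gamma/20$. Then the error is at least $\Gamma/16$.*

PROOF. By Chebyshev's inequality, $dis_t$ is less than $\Gamma/4$ from the mean of $D$, except with probability $0.05$. If the error were below $\Gamma/16$, the output would be less than $\Gamma/4$ from $dis_t$, except with probability $1/4$. Choosing the nearer mean would identify each rule with probability at least $0.7$. This requires total variation distance at least $0.4$. □

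### 5.2 Matching Moments

Write $\nabla f(z)=f(z-1)-f(z)$, and let $\nabla_j$ be the same operator in coordinate $j$. The next lemma is the core of the argument. It makes no independence assumption across the coordinates of any $X_i$.

LEMMA 6. *Let $X_1,\dots,X_k$ be independent and $\lambda$-smooth, where $\lambda\le1$. Let $1\le m\le k$, and let $\tau:\mathbb Z\to\mathbb R$ be nonzero and finitely supported, with $\sum_z\tau(z)=0$. Suppose that for $0\le\theta\le\theta_0$,*
$$\nu_\theta=\nu_0+\theta\,\nabla^m\tau$$
*is a probability distribution with $\nu_\theta\ge p\,|\tau|/\|\tau\|_1$, where $p>0$. Let $Y_\theta=Z-\sum_iX_i$, where $Z$ is independent of the $X_i$ and has independent entries drawn from $\nu_\theta$. Then the total variation distance between $Y_0$ and $Y_{\theta_0}$ is at most*
$$\theta_0\sqrt{d/p}\;\|\tau\|_1\big(2\lambda\sqrt{m/k}\big)^m .$$

PROOF. Let $P_i$ be the distribution of $-X_i$, and define the scores
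$$r_{ij}=\frac{\nabla_jP_i(-X_i)}{P_i(-X_i)} .$$
They satisfy $\mathbb Er_{ij}=0$ and $|r_{ij}|\le e^\lambda-1\le2\lambda$.

The distribution of $Y_\theta$ is $\nu_\theta^{\otimes d}*P_1*\dots*P_k$. Its derivative in $\theta$ is
$$\sum_{j=1}^d(\nabla_j^mQ_j)*P_1*\dots*P_k,\qquad Q_j(z)=\tau(z[j])\prod_{l\ne j}\nu_\theta(z[l]).$$
Differences commute with convolution. We may therefore move the $m$ differences from $Q_j$ onto any $m$ distinct factors $P_i$, one on each. Averaging over these choices, we obtain for every $T:\mathbb Z^d\to[0,1]$
$$\frac{d}{d\theta}\mathbb E\,T(Y_\theta)=\mathbb E\Big[T(Y_\theta)\sum_{j=1}^d\frac{\tau(Z[j])}{\nu_\theta(Z[j])}\,W_j\Big],\qquad W_j=\binom km^{-1}\sum_{|I|=m}\ \prod_{i\in I}r_{ij}.$$

For fixed $j$, the products indexed by different sets $I$ are orthogonal, since the $X_i$ are independent and the scores have mean zero. Hence
$$\mathbb EW_j^2\le(2\lambda)^{2m}\binom km^{-1}\le\big(2\lambda\sqrt{m/k}\big)^{2m}.$$

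The factors $\tau(Z[j])/\nu_\theta(Z[j])$ are independent of each other and of $(W_1,\dots,W_d)$. Each has second moment at most $\|\tau\|_1^2/p$. Each has mean zero, because $\sum\tau=0$. The $d$ summands are therefore orthogonal, however the $W_j$ are correlated. Apply the Cauchy–Schwarz inequality and integrate over $\theta$. □

We next construct a perturbation that changes $\mathbb E|z|$ while preserving the low moments. Let $\delta_z$ be the unit mass at $z$, and put $\Delta_a=\delta_a+\delta_{-a}-2\delta_0$.

LEMMA 7. *For all integers $m,h\ge1$ there are functions $\tau$ and $\sigma=\nabla^m\tau$, both supported in $[-2mh,2mh]$, such that*
$$\sum_z\tau(z)=0,\qquad\|\tau\|_1\le(4eh)^m,\qquad\|\sigma\|_1\le1,\qquad\sum_z|z|\sigma(z)\ge h/36 .$$

PROOF. We compare a central difference formula for the second derivative at two step sizes. Let $\gamma_i=\binom{2m}{m+i}/\binom{2m}m$, and set
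$$\sigma_h=\sum_{i=1}^m(-1)^{i+1}\frac{\gamma_i}{i^2}\Delta_{ih},\qquad\sigma=\frac19\Big(\sigma_h-\frac14\sigma_{2h}\Big).$$
Since $\|\sigma_h\|_1\le4\pi^2/6$, we have $\|\sigma\|_1\le1$.

The total mass and the odd moments of $\sigma_h$ vanish. Its second moment is proportional to $h^2$, and so cancels in $\sigma$. For $2\le l\le m$, its moment of order $2l$ is proportional to $\sum_{i=-m}^m(-1)^i\gamma_i\,i^{2l-2}$. This is a difference of order $2m$ of a polynomial of lower degree, so it vanishes.

The numbers $\gamma_i/i$ decrease and $\gamma_1\ge1/2$. Therefore
$$\sum_z|z|\sigma_h(z)=2h\sum_{i=1}^m(-1)^{i+1}\frac{\gamma_i}i\ge2h\Big(\gamma_1-\frac{\gamma_2}2\Big)\ge\frac h2 .$$
The same sum for $\sigma_{2h}/4$ is half as large, which gives the bound $h/36$.

By the vanishing moments, $\sum_z\sigma(z)\zeta^z$ has a zero of order at least $m+1$ at $\zeta=1$. Let $\tau$ be the coefficient sequence of its quotient by $(\zeta-1)^m$. Then $\sigma=\nabla^m\tau$, $\sum\tau=0$, and $\tau$ is supported in $[-2mh,2mh-m]$. Expanding $(1-\zeta)^{-m}$ gives
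$$\|\tau\|_1\le\sum_{u=0}^{4mh-m}\binom{u+m-1}{m-1}=\binom{4mh}m\le(4eh)^m.\qquad□$$

THEOREM 4. *For every $k\ge1$, a $(k,q)$-pan-private mechanism has error $\Omega(R)$ if $R\ge R_0$, and error $\Omega((R_0\eta)^{-k}/\sqrt d)$ otherwise.*

PROOF. Take $\sigma,\tau$ from Lemma 7, and for $0\le\theta\le\theta_0\le1/2$ let
$$\nu_\theta=\frac{|\sigma|}{2\|\sigma\|_1}+\frac{|\tau|}{2\|\tau\|_1}+\theta\sigma .$$
Use the rules $Y=Z-\sum_iX_i$ with $\theta=0$ and $\theta=\theta_0$. Then $D=\|Z\|_1/d$. Its means differ by at least $\theta_0h/36$, and its standard deviations are at most $2mh/\sqrt d$.

Given a good $S$, Lemma 6 applies with $p=1/2$. Since $8e\lambda\le900\eta$, Lemma 5 yields error $\Omega(\theta_0h)$ provided that
$$\theta_0\sqrt{2d}\,\big(900\,\eta h\sqrt{m/k}\big)^m\le0.1\qquad\text{and}\qquad\theta_0\sqrt d\ge1440\,m.\tag{5}$$

*Case $R\ge R_0$.* Choose $m=\min\{k,\lceil\ln d\rceil\}$, $h=\lfloor R/R_0\rfloor$ and $\theta_0=1/2$. We claim that
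$$\frac{\sqrt{m/k}}{\sqrt{d^{1/k}-1}}\le3\,d^{-1/(2m)} .$$
Note that $m\le2\ln d$. If $m=k$, the claim follows from $d^{1/k}\ge e^{1/2}$. Otherwise it follows from $d^{1/k}-1\ge(\ln d)/k$ and $d^{-1/(2m)}\ge e^{-1/2}$.

Thus $900\eta h\sqrt{m/k}\le d^{-1/(2m)}/10$, and the first condition in (5) holds. The second holds once $d$ exceeds an absolute constant $d_0$.

For $d\le d_0$, compare instead the deterministic vectors $Z=0$ and $Z=he_1$, with $h=\lfloor\sqrt k/(10\lambda)\rfloor$. In the notation of Lemma 6,
$$\|\nabla_1(P_1*\dots*P_k)\|_1\le\mathbb E\Big|\frac1k\sum_ir_{i1}\Big|\le\frac{2\lambda}{\sqrt k}.$$
A shift by $he_1$ therefore has total variation distance at most $h\lambda/\sqrt k\le0.1$. Lemma 5 gives error $\Omega(\sqrt k/(\eta d))$, which is $\Omega(R)$ for $d\le d_0$.

*Case $R<R_0$.* Here $\sqrt d\ge(R_0\eta)^{-k}$. Choose
$$m=k,\qquad h=1,\qquad\theta_0=\frac{(R_0\eta)^{-k}}{15\sqrt d}\le\frac12 .$$
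The first condition in (5) is immediate. The second holds for every $k$ when $R_0\eta\le1/21600$. □

Together with Lemma 3, this proves parts (ii) and (iii) of Theorem 1.

### 5.3 One Intrusion per Timestamp

For $k=1$, every scale of frequencies between $\eta$ and $F$ contributes equally to $B$. The matching lower bound perturbs many scales at once.

THEOREM 5. *Every $(1,q)$-pan-private mechanism has error $\Omega\big(\ln\min\{d,1/\eta\}/(\eta\sqrt d)\big)$.*

PROOF. Put $\ell=\lceil1/\eta\rceil$, $h=\lceil\ell d^{-1/4}\rceil$ and $J=\lfloor\log_2(\ell/h)\rfloor-1$. Note that $\ell/h\ge\min\{\ell,d^{1/4}\}/2$. Theorem 4 already gives $\Omega(1/(\eta\sqrt d))$. So we may assume that $J$ exceeds a large constant, and it suffices to prove the bound $\Omega(J\ell/\sqrt d)$.

Let $\sigma$ be the convolution of $\sum_{l=1}^J\Delta_{2^lh}/(2^lh)$ with the uniform distribution on $\{0,\dots,h-1\}$. It is supported in $[-\ell,\ell]$, has total mass zero, and satisfies $|\sigma|\le4/h^2$. Every scale contributes at least 1 to $\sum_z|z|\sigma(z)$, so this sum is at least $J$. For $|\omega|\le\pi$,
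$$|\hat\sigma(\omega)|\le\sum_l\min\Big\{\frac4{2^lh},\,2^lh\,\omega^2\Big\}\le8|\omega|\le4\pi|e^{i\omega}-1| .$$
By Parseval's identity, $\|\sigma*f\|_2\le4\pi\|\nabla f\|_2$ for every square-summable $f$.

Write $X=X_1$ and $\chi(x)=\max\{0,1-|x|/\ell\}$. Given $X$, draw the entries of $Y$ independently with
$$\Pr[Y[j]=y]=\frac1{4\ell+1}+\theta\,\chi(X[j])\,\sigma(y+X[j]),\qquad|y|\le2\ell .$$
The two rules take $\theta=0$ and $\theta=c_1\ell/\sqrt d$, for a small constant $c_1\le1/20$. The probabilities are nonnegative by the choice of $h$.

Since $\mathbb E\chi(G)=\Omega(1)$, the means of $D$ differ by $\Omega(c_1J\ell/\sqrt d)$. The standard deviations are $O(\ell/\sqrt d)$, which is small enough for Lemma 5 when $J$ is large.

It remains to show that the rules are close. Fix a good $S$. Under the second rule, let $P$ be the distribution of $X[j]$ given $S$ and $Y[1],\dots,Y[j-1]$. The likelihood of these entries does not involve $X[j]$, so $P$ is $\lambda$-smooth. This implies $\|P\|_2^2\le\max P\le\lambda$, and hence
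$$\|\nabla(\chi P)\|_2\le(2\lambda+1/\ell)\|P\|_2=O(\ell^{-3/2}).$$

The conditional distribution of $Y[j]$ is the uniform one plus $\theta$ times the convolution of $\sigma$ with the reflection of $\chi P$. Its chi-square divergence from uniform is $O(\ell\,\theta^2\ell^{-3})=O(c_1^2/d)$. By the chain rule, the relative entropy of $Y$ from the uniform distribution is $O(c_1^2)$. For small $c_1$, Pinsker's inequality shows that the rules are close. □

This completes the proof of Theorem 1. For $q=1$ the attack uses a single intrusion in the lifetime of the system. So the error $2w/(\epsilon d)$ of the check in [10] cannot be retained under one intrusion, when $\epsilon$ is small and $d$ exceeds a constant multiple of $w^2$.

### 5.4 Extensions

**Deciding whether to skip.** BD and BA only compare the dissimilarity with a threshold. Even a rough comparison is subject to the same barrier.

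THEOREM 6. *Fix $k\ge1$ and $K>1$. There is $c'=c'(k,K)>0$ such that the following holds when $\eta\le c'$, $\min\{d,R\}\ge1/c'$, and $n$ is sufficiently large. For some threshold $\alpha\ge c'R$, no $(k,q)$-pan-private mechanism can answer "skip" whenever $dis_t\le\alpha$ and "publish" whenever $dis_t\ge K\alpha$, each with probability at least $3/4$.*

PROOF. Let $a,M$ be positive integers. Solve the Vandermonde system
$$\sum_{i=1}^k\beta_i\,i^{2l}=M^{-2l}\qquad(l=1,\dots,k).$$
Its solution satisfies $\sum_i|\beta_i|=O_k(M^{-2})$. Split $\frac12\sum_i\beta_i\Delta_{iMa}$ into its positive and negative parts $\sigma^+$ and $\sigma^-$.

The function $\sigma=\frac12\Delta_a-\sigma^++\sigma^-$ has vanishing moments up to order $2k+1$. As in Lemma 7, $\sigma=\nabla^k\tau$, where $\sum\tau=0$, $\tau$ is supported in $[-kMa,kMa]$, and $\|\tau\|_1=O_k((Ma)^k)$.

Let $\nu_0$ and $\nu_1$ be the normalizations of
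$$\delta_0+\sigma^++\frac{|\tau|}{M^2\|\tau\|_1}\qquad\text{and}\qquad\frac{\delta_a+\delta_{-a}}2+\sigma^-+\frac{|\tau|}{M^2\|\tau\|_1}.$$
For large $M$, these measures have the same total mass, which lies in $[1,2]$. Their difference is $\sigma$. The mean of $|z|$ is $O_k(a/M)$ under $\nu_0$, and at least $a/2$ under $\nu_1$. Fix $M=M(k,K)$ so that the former is at most $a/(8K)$, and set $\alpha=a/(4K)$.

Use the rules $Y=Z-\sum_iX_i$ with these two distributions. For large $d$, Chebyshev's inequality gives $dis_t\le\alpha$ under the first and $dis_t\ge K\alpha$ under the second, except with probability $0.05$.

By Lemma 6 with $p=1/(2M^2)$, their distance given a good $S$ is $O_{k,K}(\sqrt d\,(\eta a)^k)$. So the rules are close for a suitable $a=\Theta_{k,K}(d^{-1/(2k)}/\eta)=\Theta_{k,K}(R)$. A correct mechanism would identify each rule with probability at least $0.7$, which is impossible. □

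**Another dissimilarity measure.** The root mean square difference $\|\mathbf c_t-\mathbf o_t\|_2/\sqrt d$ behaves differently. It admits a standard noisy sketch [1, 13].

Keep the inner products of the counts with 40 random sign vectors. Add $Lap(40w/\epsilon)$ to each at the start of the timestamp and after every intrusion. Every timestamp then has loss at most $\epsilon/w$, even if all timestamps are attacked. At the end, subtract the inner products with $\mathbf o_t$, and output the root mean square of the 40 values divided by $\sqrt d$.

Without noise, the output is within a factor two of the target with probability at least $0.9$, by Chebyshev's inequality. By the triangle inequality, the noise changes it by $O(w\sqrt k/(\epsilon\sqrt d))$ in expectation. For $q=w$ and fixed $k\ge2$, Theorem 6 shows that in its range the mean absolute difference needs additive error $\Omega_k((w/\epsilon)d^{-1/(2k)})$ for the same guarantee.

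## 6. CONCLUSION

We studied how accurately a pan-private curator can compare its current counts with its last release. For small $\epsilon/q$ and sufficiently many rows, we determined the optimal worst-case error for every fixed number $k$ of announced intrusions per attacked timestamp. When $k\ge2$ and $R\ge R_0$, the bounds match with constants independent of $k$. Each intrusion hides one more moment of the differences between counts and reference, and Phase Counting recovers what remains.

Three questions are left open: the base of the exponential in Theorem 1(iii), the corresponding rates under approximate differential privacy, and the optimal error of a complete publishing scheme under intrusions.
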